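\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\fint}{\hat f_{\mathrm{inter}}}
\DeclareMathOperator{\tr}{tr}

\title{A second-moment proof of the phase diagram\\ of kernel interpolation in large dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang, Lu and Lin found the exact orders of the variance and the bias of kernel interpolation with an inner product kernel on the sphere, for sample size $n\asymp d^{\gamma}$ and source condition $s\ge0$. These orders determine the $(s,\gamma)$-phase diagram of the estimator. We give a short, self-contained proof of their theorems from second moments and a leave-one-out identity. It needs no matrix concentration inequality, no high-moment expansion, no Marchenko--Pastur law and no Woodbury formula. Integer and non-integer $\gamma$ are treated by the same argument, which gives the order of the bias for every square-integrable target.
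\end{abstract}

\section{Introduction}

A predictor that fits noisy data exactly can still predict well. Kernel interpolation is a standard model for this `benign overfitting', and its behavior depends on the dimension. It generalizes poorly in fixed dimension for a broad class of kernels \cite{LZL}, but it can be consistent when the dimension grows with the sample size \cite{LR,LRZ,GMMM,BS}.

For inner product kernels on $\mathbb S^d$ and $n\asymp d^\gamma$, Zhang, Lu and Lin \cite{ZLL} proved matching upper and lower bounds on the variance and the bias. From these they read off where interpolation is minimax optimal, sub-optimal and inconsistent. Their proof takes two operator-norm limits for random matrices from \cite{GMMM}. One of these limits fails at integer $\gamma$, and there they rely on the precise asymptotics of \cite{Xiao,Mis,HL}.

In this paper we prove the same theorems without those results. We study the coefficient vector $\alpha(f)=K^{-1}f(X)$ of the interpolant of a function $f$, where $K$ is the kernel matrix. The interpolant is an orthogonal projection, so it is at least as accurate as a Monte Carlo average, and this bounds the length of $\alpha(f)$. Both upper bounds follow: the variance is a sum of such squared lengths, and each leave-one-out residual is at most the corresponding coefficient in absolute value. The lower bounds come from the inequalities of Jensen and Cauchy--Schwarz. The only eigenvalue estimate for a random matrix is one-sided, and it follows from the expectation of a squared Frobenius norm.

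\section{Preliminaries}

\subsection{Basic settings}

Let $\nu$ be the uniform distribution on $\mathbb S^d\subset\mathbb R^{d+1}$, $d\ge 2$. We observe $n$ independent copies $(x_i,y_i)$ of
\[
y=f^*(x)+\epsilon,\qquad x\sim\nu,\qquad \E(\epsilon\mid x)=0,\qquad \E(\epsilon^2\mid x)=\sigma^2>0,
\]
where $f^*\in L^2=L^2(\nu)$ may depend on $d$. Throughout, $\gamma,c_1,c_2>0$ are fixed and
\[
c_1d^\gamma\le n\le c_2d^\gamma,\qquad l=\lfloor\gamma\rfloor .
\]

\begin{assumption}[Inner product kernel]\label{as:kernel}
The kernel is $k(x,x')=\Phi(x\cdot x')$, where $\Phi(t)=\sum_{j\ge0}a_jt^j$ on $[-1,1]$ does not depend on $d$, and every $a_j$ is positive.
\end{assumption}

Rescaling $k$ does not change the interpolant, so we take $\Phi(1)\le1$. Let $\HH$ be the reproducing kernel Hilbert space of $k$ and $k_x=k(\cdot,x)$, so that $\|k_x\|_\HH\le1$. Norms $\|\cdot\|$ and inner products $\langle\cdot,\cdot\rangle$ without a subscript are those of $L^2$, and $|\cdot|$ is the Euclidean norm.

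\subsection{Kernel interpolation estimator}

The estimator $\fint$ is the element of $\HH$ of least norm with $\fint(x_i)=y_i$ for all $i$. With $K=(k(x_i,x_j))_{i,j\le n}$ and $Y=(y_i)_{i\le n}$, it equals $\sum_i(K^{-1}Y)_ik_{x_i}$. The matrix $K$ is almost surely invertible, because $K\succeq a_m((x_i\cdot x_j)^m)_{i,j}$ for every $m$, and $((x_i\cdot x_j)^m)_{i,j}\to I$ as $m\to\infty$.

Given the design $X=(x_1,\dots,x_n)$, the generalization error is
\[
\E_\epsilon\|\fint-f^*\|^2
=\underbrace{\|\E_\epsilon\fint-f^*\|^2}_{\mathrm{bias}^2(\fint)}
+\underbrace{\E_\epsilon\|\fint-\E_\epsilon\fint\|^2}_{\mathrm{var}(\fint)} .
\]
Asymptotic notation refers to $d\to\infty$ and has the same meaning as in \cite{ZLL}. For nonnegative $U$ and $V$, we write $U=O_\PP(V)$, or $V=\Omega_\PP(U)$, if for each $\delta>0$ there is $C_\delta$ with $\PP(U>C_\delta V)\le\delta$ for all large $d$. The symbol $\Theta_\PP$ means both $O_\PP$ and $\Omega_\PP$. Implied constants, including those in $\lesssim$ and $\asymp$, may always depend on $\Phi,\gamma,c_1,c_2$.

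\subsection{Interpolation space of reproducing kernel Hilbert space}\label{sec:classical}

We use the following textbook facts; see \cite[Chapter 1]{DX} and \cite[Section 4.5]{SC}. The space $L^2$ has an orthonormal basis $\{\psi_{m,r}:m\ge0,\ 1\le r\le N_m\}$, where $\psi_{m,r}$ is a homogeneous harmonic polynomial of degree $m$, and
\begin{equation}\label{eq:addition}
\sum_{r}\psi_{m,r}(x)^2=N_m=\binom{d+m-1}{d-1}+\binom{d+m-2}{d-1}\qquad(x\in\mathbb S^d).
\end{equation}
Thus $N_m$ is nondecreasing in $m$, and $N_m\asymp d^m$ for fixed $m$. The operator $Tg=\int g(x)k_x\,d\nu(x)$ satisfies $T\psi_{m,r}=\mu_m\psi_{m,r}$, and Lemma \ref{lem:eigen} will show that $\mu_m>0$. Write $f_m$ for the degree-$m$ component of $f$. Mercer's theorem gives
\begin{equation}\label{eq:mercer}
k(x,x')=\sum_{m,r}\mu_m\psi_{m,r}(x)\psi_{m,r}(x'),\qquad
\|u\|_\HH^2=\sum_m\mu_m^{-1}\|u_m\|^2,\qquad
\langle Tg,u\rangle_\HH=\langle g,u\rangle
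\end{equation}
for $u\in\HH$ and $g\in L^2$. For $s\ge0$, the interpolation space $[\HH]^s$ consists of the $f\in L^2$ for which $\|f\|_{[\HH]^s}^2=\sum_m\mu_m^{-s}\|f_m\|^2$ is finite.

\section{Main results}

The statements in this section are those of \cite{ZLL}, except that Theorem \ref{thm:bias} is stated there only for non-integer $\gamma$ and without \eqref{eq:general}. We begin with the variance.

\begin{theorem}\label{thm:var}
Under Assumption \ref{as:kernel}, for every $\gamma>0$,
\[
\mathrm{var}(\fint)=\sigma^2\,\Theta_\PP\big(d^{l-\gamma}+d^{\gamma-l-1}\big).
\]
\end{theorem}

The rate of the bias depends on the smoothness of the target.

\begin{assumption}[Source condition]\label{as:source}
There are constants $s\ge0$ and $R,c_0>0$, independent of $d$, such that
\begin{itemize}
\item[(a)] $\sum_{m\ge0}\mu_m^{-s}\|f^*_m\|^2\le R$;
\item[(b)] $\sum_{m\le l}\|f^*_m\|^2\ge c_0$, and $\mu_m^{-s}\|f^*_m\|^2\ge c_0$ for $m=l$ and $m=l+1$.
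\end{itemize}
\end{assumption}

\begin{theorem}\label{thm:bias}
Under Assumption \ref{as:kernel}, for every $\gamma>0$ and every $f^*\in L^2$,
\begin{equation}\label{eq:general}
\mathrm{bias}^2(\fint)=\Theta_\PP\Big(\sum_{m\le l}\frac{\|f_m^*\|^2}{(n\mu_m)^2}+\sum_{m>l}\|f_m^*\|^2\Big),
\end{equation}
with constants independent of $f^*$. If Assumption \ref{as:source} also holds and $\tilde s=\min\{s,2\}$, then
\begin{equation}\label{eq:rate}
\mathrm{bias}^2(\fint)=\Theta_\PP\big(d^{(2-\tilde s)l-2\gamma}+d^{-(l+1)s}\big),
\end{equation}
with constants that also depend on $s,R,c_0$.
\end{theorem}

Since $d^{(2-\tilde s)l-2\gamma}\le d^{2(l-\gamma)}\le d^{l-\gamma}$, adding the two rates gives the generalization error.

\begin{corollary}\label{cor}
Under Assumptions \ref{as:kernel} and \ref{as:source}, for every $\gamma>0$ and fixed $\sigma^2>0$,
\[
\E_\epsilon\|\fint-f^*\|^2=\Theta_\PP\big(d^{l-\gamma}+d^{\gamma-l-1}+d^{-(l+1)s}\big).
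\]
\end{corollary}

The corollary yields the phase diagram. Interpolation is inconsistent exactly when $s=0$ or $\gamma$ is an integer. In the remaining cases, put $t=\gamma-l$ and
\[
\Gamma(\gamma)=\begin{cases}
t/l,& 0<t\le 1/2\quad(\text{read as $\infty$ if } l=0),\\
(1-t)/(l+1),&1/2<t<1 .
\end{cases}
\]
The rate is minimax optimal for $s\le\Gamma(\gamma)$ and sub-optimal for $s>\Gamma(\gamma)$, as we check in Section \ref{sec:minimax}.

\section{Discussion}

\subsection{Comparison with related works}

The proof in \cite{ZLL} starts from two results of \cite{GMMM}. The first says that the part of $K$ of degree above $l$ is asymptotically a multiple of the identity; it is proved by a combinatorial moment method. The second says that the sample covariance of the harmonics of degree at most $l$ is asymptotically the identity; it uses matrix concentration and requires $n\gg d^l$. The bias is then split into five terms, estimated with the help of the Woodbury formula, and reassembled separately in two ranges of $s$. The variance at integer $\gamma$ is quoted from \cite{Xiao,Mis,HL}, which rest on a Marchenko--Pastur law for spherical harmonics. We neither use nor reprove any of these random matrix results.

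Several works go further in other directions. Barzilai and Shamir \cite{BS}, following \cite{BLLT,TB}, prove upper bounds for general kernels, including one of the form \eqref{eq:general}. These involve both extreme eigenvalues of the high-degree matrix and need $n$ to exceed the number of low-degree features by a logarithmic factor. Aerni et al.\ \cite{Aerni} prove two-sided bounds on the hypercube for particular polynomial targets. Misiakiewicz and Saeed \cite{MS} obtain sharp deterministic equivalents from concentration hypotheses on both blocks of features, and \cite{KRM} gives a general method for operator-norm approximation of kernel matrices. Lu et al.\ \cite{LLXH} extend the risk orders of Corollary \ref{cor} to regularized spectral algorithms, under a weaker positivity condition on the $a_j$.

Our individual tools are known. That the high-degree part of a kernel acts as a ridge penalty is an idea from \cite{LR,GMMM,BLLT}. Lemma \ref{lem:G} is the Frobenius-norm argument of \cite[Lemma 1]{McRae}, applied far out in the spectrum as in \cite[Theorem 1]{BS}. Comparing optimal weights with Monte Carlo weights is standard in kernel quadrature; see \cite{Bach}. Identity \eqref{eq:loo} is the leave-one-out formula of Dubrule \cite{Dub} and Rippa \cite{Rippa}, and risk bounds of leave-one-out type for kernel methods appear in \cite{TZ,LRecht}. Our contribution is to combine these tools through Lemma \ref{lem:coef} and to supply matching lower bounds from the same information. As a result, the largest eigenvalue of the high-degree matrix and the spectrum of the low-degree sample covariance never have to be estimated.

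The argument gives orders and not sharp constants. It also uses one positive coefficient of high degree, $a_{\lceil5\gamma\rceil}$, which Assumption \ref{as:kernel} provides.

\subsection{Minimax lower bound}\label{sec:minimax}

The following known result serves only to label the regions of the phase diagram. Section \ref{sec:proof} does not use it.

\begin{proposition}[{\cite{Pinsker}; see also \cite[Theorem 5]{ZLLL} and \cite[Proposition I.1]{LLXH}}]
Suppose that Assumption \ref{as:kernel} holds, $s>0$, and the noise is Gaussian. The minimax squared $L^2$ risk over a ball of fixed radius in $[\HH]^s$ is of order $d^{-\zeta}$, where $\zeta=\max_{j=0,1,\dots}\min\{\gamma-j,(j+1)s\}$.
\end{proposition}

Let $0<t<1$. The exponent in Corollary \ref{cor} is $\beta=\min\{t,1-t,(l+1)s\}$, and only the terms $j\le l$ matter in $\zeta$. If $t\le1/2$, then $\beta$ is the term $j=l$, and a term $j<l$ exceeds it exactly when $(j+1)s>t$. So $\zeta>\beta$ if and only if $ls>t$. If $t>1/2$, then $\beta=\zeta=(l+1)s$ when $(l+1)s\le1-t$, and otherwise $\beta=1-t<\min\{t,(l+1)s\}\le\zeta$. This is the threshold $\Gamma(\gamma)$.

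\section{Proof}\label{sec:proof}

\subsection{More notations}

For $f\in L^2$, fix a representative and put $f(X)=(f(x_i))_{i\le n}$, so that $\E|f(X)|^2=n\|f\|^2$. The coefficient vector and the interpolant of $f$ are
\[
\alpha(f)=K^{-1}f(X),\qquad Pf=\sum_{i=1}^n\alpha_i(f)\,k_{x_i}.
\]
Then $\E_\epsilon\fint=Pf^*$. On $\HH$, the map $P$ is the orthogonal projection onto the span of $k_{x_1},\dots,k_{x_n}$.

Let $\Pi f=\sum_{m>l}f_m$. This is an orthogonal projection both in $L^2$ and in $\HH$. We always decompose $f$ as
\begin{equation}\label{eq:split}
f=p+h,\qquad h=\Pi f,\qquad p=Tg,\qquad g=\sum_{m\le l}\mu_m^{-1}f_m,
\end{equation}
and we set
\[
\rho(f)^2=\|g\|^2/n^2+\|h\|^2 .
\]
The rate in \eqref{eq:general} is $\rho(f^*)^2$.

Finally, let $Q_m(x,x')=N_m^{-1}\sum_r\psi_{m,r}(x)\psi_{m,r}(x')$. By \eqref{eq:addition} and orthonormality, for every $x$,
\begin{equation}\label{eq:Q}
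Q_m(x,x)=1,\qquad \int Q_m(x,x')^2\,d\nu(x')=\frac1{N_m},\qquad \int Q_m(x,x')k(x,x')\,d\nu(x')=\mu_m .
\end{equation}
We also write $Q_m$ for the positive semidefinite matrix $(Q_m(x_i,x_j))_{i,j\le n}$. The Gram matrix of $\Pi k_{x_1},\dots,\Pi k_{x_n}$ in $\HH$ is $K_{>l}=\sum_{m>l}\mu_mN_mQ_m\preceq K$.

\subsection{Eigenvalues of the inner product kernel}

\begin{lemma}\label{lem:eigen}
Every $\mu_m$ is positive, and $\sum_m\mu_mN_m\le1$. In particular, $\mu_m\le1/N_{l+1}$ for all $m>l$. For each fixed $m$, $\mu_m\asymp d^{-m}$.
\end{lemma}

\begin{proof}
Taking $x=x'$ in \eqref{eq:mercer} gives $\sum_m\mu_mN_m=\Phi(1)\le1$, so only a lower bound on $\mu_m$ is needed. Let $\psi=\psi_{m,r}$, $x\in\mathbb S^d$ and $z\sim N(0,I_{d+1})$. By the mean value property of harmonic functions,
\[
\E\big[e^{\theta\, x\cdot z}\psi(z)\big]=e^{\theta^2/2}\,\E\psi(z+\theta x)=\theta^me^{\theta^2/2}\psi(x).
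\]
Compare the coefficients of $\theta^j$, using that $z/|z|\sim\nu$ is independent of $|z|$. This shows that $\psi$ is an eigenfunction of the kernel $(x\cdot x')^j$ with a nonnegative eigenvalue, equal to $m!/\E|z|^{2m}$ when $j=m$. Since $\E|z|^{2m}=\prod_{i=0}^{m-1}(d+1+2i)$, we get $\mu_m\ge a_m\,m!\,(d+2m)^{-m}$.
\end{proof}

Put $q=\lceil5\gamma\rceil>l$ and $\kappa=\mu_qN_q/2$. By Lemma \ref{lem:eigen}, $1\lesssim\kappa\le1$.

\begin{lemma}\label{lem:G}
The event $G=\{K_{>l}\succeq\kappa I\}$ satisfies $\PP(G^c\mid x_i)\le4n^2/N_q\lesssim n^{-3}$ for each $i$.
\end{lemma}

\begin{proof}
Since $K_{>l}\succeq2\kappa Q_q$, the event $G$ holds if the Frobenius norm of $Q_q-I$ is at most $1/2$. By \eqref{eq:Q}, this matrix has zero diagonal, and each other entry has second moment $1/N_q$ conditionally on $x_i$. Apply Markov's inequality, and note that $N_q\asymp d^q\gtrsim n^5$.
\end{proof}

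On $G$ we have $K\succeq\kappa I$, and hence, for every $f$,
\begin{equation}\label{eq:crude}
|\alpha(f)|\le\kappa^{-1}|f(X)|,\qquad \|Pf\|_\HH^2=f(X)^\top K^{-1}f(X)\le\kappa^{-1}|f(X)|^2 .
\end{equation}
As $\PP(G)\to1$, Markov's inequality turns a bound $\E[\one_GU]\lesssim v$, for $U\ge0$, into $U=O_\PP(v)$.

\subsection{Main proofs of the theorems}

The proofs use Lemmas \ref{lem:coef} and \ref{lem:loo}, which are proved in Section \ref{sec:aux}.

\begin{proof}[Proof of Theorem \ref{thm:var}]
The coefficient of $\psi_{m,r}$ in $\fint-\E_\epsilon\fint$ is $\mu_m\psi_{m,r}(X)^\top K^{-1}\epsilon$, where $\epsilon$ is the noise vector. By Parseval's identity,
\begin{equation}\label{eq:V}
V:=\frac{\mathrm{var}(\fint)}{\sigma^2}=\sum_{m,r}|\alpha(\mu_m\psi_{m,r})|^2=\sum_m\mu_m^2N_m\tr(Q_mK^{-2}).
\end{equation}

\emph{Upper bound.} The quantity $\rho(\mu_m\psi_{m,r})$ equals $1/n$ for $m\le l$ and $\mu_m$ for $m>l$. Lemmas \ref{lem:coef}(c) and \ref{lem:eigen} give
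\[
\E[\one_GV]\lesssim\frac1n\sum_{m\le l}N_m+n\sum_{m>l}\mu_m^2N_m\lesssim\frac{d^l}{n}+\frac{n}{d^{l+1}} .
\]

\emph{Lower bound.} Let $\tau_m=\tr(Q_mK)/n$. In an orthonormal eigenbasis of $K$, the diagonal entries of $Q_m/n$ are nonnegative and sum to one. Jensen's inequality therefore gives $\tr(Q_mK^{-2})\ge n\tau_m^{-2}$. By \eqref{eq:Q}, $\E\tau_m=\Phi(1)+(n-1)\mu_m\le1+n\mu_m$. Keeping one term of \eqref{eq:V} and applying Markov's inequality to $\tau_m$, we obtain
\[
V=\Omega_\PP\Big(\frac{n\mu_m^2N_m}{(1+n\mu_m)^2}\Big)\qquad\text{for each } m .
\]
For $m=l$ we have $n\mu_l\gtrsim1$, and the bound has order $d^l/n$. For $m=l+1$ we have $n\mu_{l+1}\to0$, and it has order $n/d^{l+1}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bias}]
Decompose $f=f^*$ as in \eqref{eq:split} and put
\[
b=\|f-Pf\|,\qquad A=\|g\|/n,\qquad B=\|h\|,\qquad D=\|p-Pp\|_\HH .
\]
Statement \eqref{eq:general} says that $b=\Theta_\PP(A+B)$. The upper bound is Lemma \ref{lem:loo}.

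\emph{Lower bound.} Fix $\delta>0$; in this step constants may depend on $\delta$. By Markov's inequality, Lemma \ref{lem:coef}(a), and Lemma \ref{lem:loo} applied to $h$, for large $d$ there is an event of probability at least $1-\delta$ on which $G$ holds and
\begin{equation}\label{eq:event}
|g(X)|\lesssim\sqrt n\,\|g\|,\qquad |h(X)|\lesssim\sqrt n\,B,\qquad D\lesssim\sqrt n\,A,\qquad \|h-Ph\|\lesssim B .
\end{equation}
We work on this event and bound $A$ and $B$ in turn.

Since $g$ has degree at most $l$, we have $\|g\|_\HH^2\lesssim d^l\|g\|^2\lesssim n\|g\|^2$. By \eqref{eq:mercer}, Lemma \ref{lem:coef}(b) and \eqref{eq:event},
\[
\|g\|^2=\langle g,p\rangle_\HH=\langle g,p-Pp\rangle_\HH+\alpha(p)^\top g(X)
\le D\big(\|g\|_\HH+\kappa^{-1/2}|g(X)|\big)\lesssim\sqrt n\,D\,\|g\| .
\]
As $P$ is an orthogonal projection in $\HH$, it follows that
\[
\|g\|^2/n\lesssim D^2=\langle Tg,p-Pp\rangle_\HH=\langle g,p-Pp\rangle\le\|g\|\,\|p-Pp\| .
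\]
Hence
\begin{equation}\label{eq:A}
A\lesssim\|p-Pp\|\le b+\|h-Ph\|\lesssim b+B .
\end{equation}

Next, $h=\Pi(f-Pf)+\Pi(Pf-p)$. Lemma \ref{lem:eigen} gives $\|\Pi u\|^2\le\|u\|_\HH^2/N_{l+1}$ for $u\in\HH$, while \eqref{eq:crude} and \eqref{eq:event} give $\|Pf-p\|_\HH\le D+\|Ph\|_\HH\lesssim\sqrt n\,(A+B)$. Hence
\begin{equation}\label{eq:B}
B\lesssim b+\eta\,(A+B),\qquad\text{where }\eta=(n/N_{l+1})^{1/2}\to0 .
\end{equation}
Together, \eqref{eq:A} and \eqref{eq:B} give $A+B\lesssim b+\eta(A+B)$. For large $d$ the last term is absorbed on the left, so $A+B\lesssim b$. This proves \eqref{eq:general}.

\emph{The source condition.} Put $w_m=\mu_m^{-s}\|f_m\|^2$, so that $\sum_mw_m\le R$ and $w_l,w_{l+1}\ge c_0$. By Lemma \ref{lem:eigen},
\[
c_0\mu_{l+1}^s\le B^2=\sum_{m>l}\mu_m^sw_m\le RN_{l+1}^{-s},\qquad
\|g\|^2=\sum_{m\le l}\mu_m^{s-2}w_m\asymp\sum_{m\le l}d^{(2-s)m}w_m .
\]
Thus $B^2\asymp d^{-(l+1)s}$. If $s\le2$, the last sum has order $d^{(2-s)l}$. If $s>2$, it is at most $R$, and $\|g\|^2\ge\|p\|^2\ge c_0$ because every $\mu_m\le1$. In both cases $A^2\asymp d^{(2-\tilde s)l-2\gamma}$, which proves \eqref{eq:rate}.
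\end{proof}

\subsection{Auxiliary results}\label{sec:aux}

The first lemma says that the interpolant of a low-degree polynomial has small coefficients. Large coefficients would create a large high-degree component, which the polynomial does not have.

\begin{lemma}\label{lem:coef}
Let $f\in L^2$ be decomposed as in \eqref{eq:split}. Then
\begin{itemize}
\item[(a)] $\E\|p-Pp\|_\HH^2\le\|g\|^2/n$;
\item[(b)] $\kappa|\alpha(p)|^2\le\|p-Pp\|_\HH^2$ on $G$;
\item[(c)] $\E[\one_G|\alpha(f)|^2]\le2\kappa^{-2}\,n\,\rho(f)^2$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The vectors $g(x_i)k_{x_i}\in\HH$ are independent, with mean $Tg=p$ and second moment at most $\|g\|^2$. Their average lies in the span of the $k_{x_i}$, and $Pp$ is the point of that span closest to $p$. So
\[
\E\|p-Pp\|_\HH^2\le\E\Big\|p-\frac1n\sum_{i=1}^ng(x_i)k_{x_i}\Big\|_\HH^2\le\frac{\|g\|^2}{n}.
\]

(b) Since $\Pi p=0$, on $G$ we have $\|p-Pp\|_\HH^2\ge\|\Pi Pp\|_\HH^2=\alpha(p)^\top K_{>l}\,\alpha(p)\ge\kappa|\alpha(p)|^2$.

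(c) Write $\alpha(f)=\alpha(p)+\alpha(h)$. Parts (a) and (b) give $\E[\one_G|\alpha(p)|^2]\le\kappa^{-1}\|g\|^2/n$, and \eqref{eq:crude} gives $\E[\one_G|\alpha(h)|^2]\le\kappa^{-2}n\|h\|^2$.
\end{proof}

The second lemma turns small coefficients into a small prediction error.

\begin{lemma}\label{lem:loo}
For every $f\in L^2$, $\ \E[\one_G\|f-Pf\|^2]\lesssim\rho(f)^2$, with a constant independent of $f$.
\end{lemma}

\begin{proof}
Draw one more independent point $x_0\sim\nu$ and let $\Delta=f(x_0)-Pf(x_0)$. We must bound $\E[\one_G\Delta^2]$. Let $P^+$, $\alpha^+$ and $G^+$ be the analogues of $P$, $\alpha(f)$ and $G$ for the sample $x_0,\dots,x_n$. Lemmas \ref{lem:G} and \ref{lem:coef} apply to this sample with $n+1$ in place of $n$ and the same $l$ and $\kappa$.

The function $P^+f=\sum_{i=0}^n\alpha_i^+k_{x_i}$ agrees with $f$ at $x_0,\dots,x_n$, so $PP^+f=Pf$. Since $I-P$ annihilates $k_{x_1},\dots,k_{x_n}$, we get $P^+f-Pf=\alpha_0^+(I-P)k_{x_0}$. Evaluating at $x_0$ gives
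\begin{equation}\label{eq:loo}
\Delta=\alpha_0^+\,\|(I-P)k_{x_0}\|_\HH^2,\qquad\text{and so}\qquad|\Delta|\le|\alpha_0^+| .
\end{equation}
The $n+1$ points are exchangeable, and $G^+$ does not depend on their order. By Lemma \ref{lem:coef}(c),
\[
\E[\one_{G^+}\Delta^2]\le\E[\one_{G^+}(\alpha_0^+)^2]=\frac{\E[\one_{G^+}|\alpha^+|^2]}{n+1}\lesssim\rho(f)^2 .
\]

It remains to treat $G\setminus G^+$. On $G$, the inequality $|Pf(x_0)|\le\|Pf\|_\HH$ and \eqref{eq:crude} give $\Delta^2\le2\kappa^{-1}\sum_{i=0}^nf(x_i)^2$. By Lemma \ref{lem:G} and $\|p\|\le\|g\|$,
\[
\E[\one_{G\setminus G^+}\Delta^2]\le\frac2\kappa\sum_{i=0}^n\E\Big[f(x_i)^2\,\PP\big((G^+)^c\mid x_i\big)\Big]\lesssim\frac{\|f\|^2}{n^2}\le\rho(f)^2 .\qedhere
\]
\end{proof}

\end{document}
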